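# Sign and size of a coarse-graining error: the demixing threshold of the Asakura-Oosawa model on a close-packed lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the phase separation predicted by a coarse-grained pair model survives when the neglected many-body interactions are restored, and in which direction its threshold moves. We give rigorous answers for the infinite Asakura-Oosawa model with colloids restricted to a close-packed face-centred cubic lattice and polymers in the continuum. For every size ratio $q>q_0=2/\sqrt3-1$, the many-body terms strictly raise the polymer concentration needed for demixing. For $q_0<q\le\sqrt2-1$, the relative shift lies between $c(q-q_0)^{5/2}$ and $C(q-q_0)^{5/7}$, and the entire coexistence curve of the pair model is recovered as $q\downarrow q_0$. The direction of the shift is not general: on another periodic set of sites, some of which exclude one another, the mixture demixes although its pair model never does. The case of continuous colloid positions remains open.

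## I. Introduction

Phase diagrams of mixtures are often computed from a coarse-grained (CG) model, in which one species is replaced by an effective pair potential. The underlying fine-grained (FG) system also generates many-body interactions. Even when these are weak, their effect near a critical point is hard to control, because the response to any perturbation is large there.

The Asakura-Oosawa (AO) model of colloids and ideal polymers [1] is a natural test case. Its pair model is exact for size ratios $q\le q_0=2/\sqrt3-1$, and many-body terms appear continuously beyond this value [2]. Their effects have been studied by simulation [3,4] and by low-density expansions [5,6]. Kobayashi, Rohrbach, Scheichl, Wilding and Jack [7] measured them with a two-level reweighting method. For $q=1/4$ and $q=2/5$, they found that the critical point moves to higher polymer concentration. They also noted that finite-size corrections may be comparable with the shift, and that the cost of reweighting is expected to grow exponentially with volume.

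This raises two questions about the infinite system. Does the two-phase region of the CG model survive a small correction, all the way to its edge? Must that edge move in the observed direction? We address both when the colloid centres are restricted to a face-centred cubic (fcc) lattice of touching spheres. This restriction leaves the depletion potentials of every order unchanged, and it preserves the value of $q_0$.

Some lattice depletion models map exactly onto an Ising model [8], as does the kagome lattice gas with triplet interactions [9]. No such mapping is available here, and the many-body terms break particle-hole symmetry. Coexistence without symmetry can be proved at strong coupling by Pirogov-Sinai theory [10], or at a fixed distance from the Ising threshold by infrared bounds [11]. We close that distance by combining an infrared bound with an inequality of Lebowitz [12].

For the direction of the shift, we start from the inequality of Ding, Song and Sun [13], which concerns pair ferromagnets (see also Refs. [14,15]). We prove a version for the AO model in which every many-body term gives a strict gain. We know of no earlier proof that the shift is positive, or that it vanishes as $q\downarrow q_0$.

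Sec. II defines the models and Sec. III states the results. The upper and lower bounds on the shift are proved in Secs. IV and V, and Sec. VI discusses what is left open. The appendices contain the geometry, the infrared bound and the counterexample.

## II. Asakura-Oosawa model on a close-packed lattice

### A. Fine-grained system

Colloids have unit diameter and occupy the sites of an fcc lattice with nearest-neighbour distance 1. Polymers have diameter $q$, reservoir volume fraction $\eta$ and activity $z=6\eta/(\pi q^3)$. A colloid at site $i$ excludes polymer centres from the open ball $K_i$ of radius $(1+q)/2$ about $i$.

Let $\tau_i=1$ if site $i$ is **vacant** and $\tau_i=0$ otherwise. Write $\sigma_i=2\tau_i-1$, $\tau_B=\prod_{i\in B}\tau_i$ and $\sigma_B=\prod_{i\in B}\sigma_i$. Let $w_B$ be the volume of the set of points that lie in $K_i$ precisely for $i\in B$. This set is accessible to polymers exactly when $\tau_B=1$, so integrating out the polymers gives

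$$p_{\rm f}(\tau)\propto\exp\Big(g\sum_i\tau_i+z\sum_{B}w_B\tau_B\Big).\tag{1}$$

Sums over $B$ always have $|B|\ge2$. The parameter $g\in\mathbb R$ absorbs the colloid chemical potential and the one-body term.

### B. Coarse-grained model

Define

$$v_{ij}=\sum_{B\ni i,j}w_B,\qquad u_{ij}=\sum_{B\ni i,j,\ |B|\ge3}w_B,\qquad \theta=\min_{v_{ij}>0}\frac{u_{ij}}{v_{ij}}.\tag{2}$$

Thus $v_{ij}$ is the volume of $K_i\cap K_j$, and $u_{ij}$ is the part that a third colloid could cover. The CG model has the AO pair potential $-zv_{ij}$. It is an Ising ferromagnet with couplings $zv_{ij}/4$ and a uniform field.

For $q\le q_1=\sqrt2-1$, only neighbouring balls overlap. This range includes all the size ratios of Ref. [7]. The sets $B$ are then bonds, triangles and tetrahedra, with volumes $w_2,w_3,w_4$, and on each bond

$$u=4w_3+2w_4,\qquad v=w_2+u,\qquad \theta=u/v.$$

Appendix A shows that $\theta>0$ for all $q>q_0$. It also shows that on $(q_0,q_1]$, $\theta$ is bounded away from 1 and

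$$c(q-q_0)^{5/2}\le\theta\le C(q-q_0)^{5/2}.\tag{3}$$

Here and below, $c$ and $C$ are positive absolute constants whose values may change.

### C. Observable quantities

Both models have log-supermodular weights, so they satisfy the FKG inequality. We use the following standard consequences [16,17].

The two constant boundary conditions give the smallest and largest Gibbs states. Their vacancy densities are the one-sided derivatives of the pressure with respect to $g$, and the Gibbs state is unique exactly when these agree. A unique state is ergodic and has all the lattice symmetries. Finite-volume averages of local quantities converge to it, on tori and uniformly in boundary conditions. The pressure is then differentiable in all the couplings.

Let $\Delta_{\rm f}(\eta)$ be the largest jump in the fraction of occupied sites as $g$ varies. The system *demixes* if $\Delta_{\rm f}>0$, and its threshold is

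$$\eta^*_{\rm f}=\inf\{\eta:\Delta_{\rm f}(\eta)>0\}.$$

Define $\Delta_{\rm c}$ and $\eta^*_{\rm c}$ in the same way for the CG model. Then $\Delta_{\rm c}$ is the Ising spontaneous magnetisation $m^*$.

For $q\le q_1$, the CG threshold is at $zv=4J_*$, where $J_*\ge1/12$ is the critical coupling of the fcc Ising model. By Ref. [18], finite-range ferromagnetic Ising correlations decay exponentially below the threshold, and

$$m^*\big(J_*(1+s)\big)\ge c\sqrt s,\qquad 0\le s\le1.\tag{4}$$

In the FG model, the magnetisation $m=\langle\sigma_i\rangle$ increases from $-1$ to $1$ with $g$, and the state is unique for all but countably many $g$. This gives a *gap criterion*: if no unique state has $|m|<m_0$, then $m$ jumps across $(-m_0,m_0)$ at some $g$, so $\Delta_{\rm f}\ge m_0$.

## III. Results

### A. Persistence of demixing

Let $\varepsilon(k)=\sum_e(1-\cos k\cdot e)$, summed over the twelve bond vectors. Let $W=\int 12\,\mathrm dk/\varepsilon(k)=1.3446\ldots$ be Watson's integral [19], where $\mathrm dk$ is normalised measure on the Brillouin zone.

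**Theorem 1.** *Consider the fcc model with $q_0<q\le q_1$.*

*(a) For every $\eta>0$, $\Delta_{\rm f}(\eta)^2\ge1-W/(3zw_2)$. Hence*

$$\frac{\eta^*_{\rm f}}{\eta^*_{\rm c}}\le\frac{W}{12J_*(1-\theta)}.$$

*(b) One has $\eta^*_{\rm f}/\eta^*_{\rm c}\le1+C\theta^{2/7}$.*

*(c) Fix any $\eta$ at which the model with $q=q_0$ demixes. The FG model demixes at this $\eta$ for all $q$ sufficiently close to $q_0$. It has a pair of coexisting densities that converge to those of the pair model as $q\downarrow q_0$.*

With the numerical estimate $J_*\approx0.102$, the prefactor $W/(12J_*)$ is about 1.1. Part (a) therefore leaves a gap even as $\theta\to0$. Parts (b) and (c) remove it.

### B. Direction of the shift

Set

$$S=z\sum_{B\ni i}w_B,\qquad \kappa(\eta)=\frac1{2+2\mathrm e^{1+S}},\qquad \eta'=(1-\kappa\theta)\eta.$$

**Theorem 2.** *Consider the fcc model with any $q>q_0$. Then*

$$\Delta_{\rm f}(\eta)\le\Delta_{\rm c}(\eta').$$

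*If $\eta'<\eta_{\rm c}^*$, then for every $g$ the unique FG state satisfies*

$$0\le\operatorname{Cov}(\sigma_i,\sigma_j)\le\langle\sigma_i\sigma_j\rangle_{{\rm c},\eta'},\tag{5}$$

*where the right side refers to the CG model in zero Ising field. Moreover, $\eta^*_{\rm f}\ge[1+\kappa(2\eta^*_{\rm c})\theta]\,\eta^*_{\rm c}$.*

At the critical concentration of the CG model, the FG system therefore has exponentially decaying correlations, uniformly in the colloid chemical potential. This is an infinite-volume lattice counterpart of the one-phase histogram in Fig. 3(b) of Ref. [7].

For $q\le q_1$ one has $S\le12zv$, which equals $96J_*$ at $\eta=2\eta_{\rm c}^*$. Combining the two theorems with (3) gives

$$c\,(q-q_0)^{5/2}\le\frac{\eta^*_{\rm f}-\eta^*_{\rm c}}{\eta^*_{\rm c}}\le C\,(q-q_0)^{5/7},\qquad q_0<q\le q_1.\tag{6}$$

### C. Exclusion between different sites

The many-body correction to the energy is non-negative for any arrangement of colloids, which might seem enough to explain Theorem 2. Appendix C shows that it is not.

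**Theorem 3.** *For each $q\in(q_0,1/6]$ there is a discrete periodic set of allowed centres in $\mathbb R^3$, some closer together than one diameter, with the following property. With the hard-sphere constraint imposed, the CG model has a unique Gibbs state for all $\eta$ and all chemical potentials. The FG model demixes for all sufficiently large $\eta$.*

## IV. Upper bound on the shift

### A. Overview

Throughout this section $q\le q_1$, and $J_0=zw_2/4$ is the part of the coupling that no third colloid can screen. The following bound limits the density fluctuations within a single phase. It is proved in Appendix B.

**Lemma 4.** *If the FG Gibbs state is unique, the spectral measure of $\operatorname{Cov}(\sigma_i,\sigma_j)$ is at most $\mathrm dk/[J_0\varepsilon(k)]$.*

Choose three bond vectors that form a basis of the lattice. Let $Q$ be a block of $\ell^3$ sites in this basis, and let $\bar\sigma_Q$ be its mean spin. Since $\varepsilon(k)\ge c|k|^2$ on the Brillouin zone, the lemma gives

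$$1-m^2\le\frac W{12J_0},\qquad \langle\bar\sigma_Q^2\rangle\le m^2+\frac{C_1}{J_0\ell},\tag{7}$$

with an absolute constant $C_1$. The first inequality and the gap criterion prove Theorem 1(a).

The second inequality says that a single phase at half filling must lose its correlations within a definite distance. We will show that this has a free-energy cost that weak many-body terms cannot pay.

### B. Approach to the threshold

We prove Theorem 1(b). Let $z_0=4J_*/w_2$, which is the CG threshold activity divided by $1-\theta$. Write the FG threshold activity as $z_0(1+s_0)$. It suffices to show that $s_0\le C\theta^{2/7}$.

We may assume $s_0>0$, and part (a) gives $s_0<1$. Consider $z=z_0(1+s)$ with $0<s<s_0$. At these activities the Gibbs state is unique for every $g$.

In spin variables, the exponent in (1) is, up to a constant,

$$h\sum_i\sigma_i+z\sum_{|A|\ge2}k_A\sigma_A,\qquad k_A=\sum_{B\supset A}2^{-|B|}w_B\ge0.\tag{8}$$

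We use $h$ in place of $g$ and write $P(z,h)$ for the pressure per site of (8).

Each site lies in 24 triangles and 8 tetrahedra, so $\sum_{A\ni i,\,|A|\ge3}k_A=3w_3+2w_4\le u$. Put

$$h_0=2z_0u\le C\theta.$$

For $h\ge h_0$, the field term and the terms with $|A|\ge3$ together form an increasing function of the spins. For $h\le-h_0$ they form a decreasing one. The FKG inequality for the remaining zero-field pair model shows that $m\ge0$ in the first case and $m\le0$ in the second. Hence $P(z,\cdot)$ attains its minimum at some $h(z)\in[-h_0,h_0]$.

Let $\langle\cdot\rangle$ be the state at $h(z)$, which has $m=0$. Let $\langle\cdot\rangle_+$ be the state at $h_0$, and $M(s)$ its magnetisation. All couplings of this second state are non-negative, and its bond coupling is at least $J_0=J_*(1+s)$. Griffiths' inequalities and (4) give

$$M(s)\ge c\sqrt s.\tag{9}$$

Each coupling of $\langle\cdot\rangle_+$ dominates the absolute value of the corresponding coupling of $\langle\cdot\rangle$. Under this condition, Lebowitz's inequality [12] states that for any finite sets $A,A'$,

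$$\langle\sigma_{A'}\rangle_+-\langle\sigma_{A'}\rangle\ge\big|\langle\sigma_A\rangle_+\langle\sigma_A\sigma_{A'}\rangle-\langle\sigma_A\rangle\langle\sigma_A\sigma_{A'}\rangle_+\big|.\tag{10}$$

Write $G(i)=\langle\sigma_0\sigma_i\rangle$ and $G_+(i)=\langle\sigma_0\sigma_i\rangle_+\ge M^2$. Let $\delta$ be the value of $G_+-G$ at a nearest neighbour of the origin. For a bond $ij$, take $\sigma_A=\sigma_0\sigma_i$ and $\sigma_{A'}=\sigma_i\sigma_j$ in (10). This gives

$$\left|\frac{G(i)}{G_+(i)}-\frac{G(j)}{G_+(j)}\right|\le\frac\delta{M^4}.\tag{11}$$

Now choose $\ell=\lceil4C_1/(J_*M^2)\rceil$. By (7), $\langle\bar\sigma_Q^2\rangle\le M^2/4$, so some site within $3\ell$ steps of the origin has $G\le M^2/4$. Along a shortest path to that site, $G/G_+$ falls from 1 to at most $1/4$. Summing (11) along the path yields

$$\delta\ge\frac{M^4}{4\ell}\ge cM^6.\tag{12}$$

Consider the pressure difference $D(s)=P(z,h_0)-\min_hP(z,h)$. Convexity in $h$ gives

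$$0\le D(s)\le2h_0M(s).\tag{13}$$

The function $D$ is Lipschitz. Wherever $\min_hP$ is differentiable in $z$, its derivative equals $\partial_zP(z,h(z))$, because $P(\cdot,h(z))$ touches it from above. Thus, for almost every $s$,

$$D'(s)=z_0\sum_{A\ni0,\ |A|\ge2}\frac{k_A}{|A|}\big(\langle\sigma_A\rangle_+-\langle\sigma_A\rangle\big)\ge6J_*\delta\ge cM^6.\tag{14}$$

Here every term is non-negative by (10), and we kept only the twelve bonds.

We use (14) twice. With (9), it gives $D(s_0/2)\ge cs_0^4$. With (13), it gives $-(D^{-5})'\ge ch_0^{-6}$. Integrating the latter from $s_0/2$ to $s_0$, we obtain

$$cs_0h_0^{-6}\le D(s_0/2)^{-5}\le Cs_0^{-20}.$$

Hence $s_0\le Ch_0^{2/7}\le C\theta^{2/7}$, as required. ∎

### C. Convergence of the coexisting densities

We prove Theorem 1(c). Let $m^*>0$ be the spontaneous magnetisation at $(q_0,\eta)$, and fix $0<m_0<m^*$. Suppose that along a sequence $q\downarrow q_0$ there are unique FG states with $|m|<m_0$.

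The conditional log-odds of a vacancy lie in $[g,g+S]$, so the corresponding values of $g$ are bounded. A subsequence of these states therefore converges to an Ising Gibbs state with all the lattice symmetries and with $|m|\le m_0$. Its field is zero, since a non-zero field forces $|m|\ge m^*$.

On an amenable transitive graph, every automorphism-invariant Gibbs state of the zero-field Ising ferromagnet is a mixture of the plus and minus states [20]. The limit therefore has $\langle\bar\sigma_Q^2\rangle\ge(m^*)^2$. It also inherits (7), which is a contradiction for large $\ell$.

By the gap criterion, the FG magnetisation jumps across $(-m_0,m_0)$ for $q$ near $q_0$. By Theorem 2 (proved independently below) and upper semicontinuity of the spontaneous magnetisation, this jump is at most $2m^*+o(1)$. Letting $m_0\uparrow m^*$ shows that its endpoints converge to $\pm m^*$. ∎

## V. Lower bound on the shift

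### A. Influence of a many-body term

Emptying a site $p$ switches on the terms $zw_B\tau_{B\setminus p}$ in (1). The pair model replaces each product $\tau_{B\setminus p}$ by the sum of its factors. The next lemma shows that this overestimates its influence by a definite fraction.

**Lemma 5.** *Let $\nu$ be a strictly positive log-supermodular probability measure on $\{0,1\}^\Lambda$, with $\Lambda$ finite. Suppose that the odds of $\tau_i=1$, given all other variables, never exceed $U$. For increasing $f$ and $|A|\ge2$,*

$$\operatorname{Cov}(f,\tau_A)\le\Big(1-\frac1{2+2U}\Big)\sum_{i\in A}\operatorname{Cov}(f,\tau_i).$$

*Proof.* First let $A=\{i,j\}$, and subtract a constant so that $\nu(f)=0$. Let $\pi_{st}$ be the probability that $(\tau_i,\tau_j)=(s,t)$, and let $f_{st}$ be the conditional mean of $f$. By FKG, $f_{00}$ is the smallest of these means, so $f_{00}\le0$. Then

$$X:=\operatorname{Cov}(f,\tau_i\tau_j)=-\sum_{st\ne11}\pi_{st}f_{st}\le-(1-\pi_{11})f_{00},$$

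$$Y:=\operatorname{Cov}\big(f,\max(\tau_i,\tau_j)\big)=-\pi_{00}f_{00}.$$

The bound on the odds gives $1-\pi_{11}\le(1+2U)\pi_{00}$, so $X\le(1+2U)Y$. Since $X+Y=\operatorname{Cov}(f,\tau_i+\tau_j)$, the claim follows.

For $|A|\ge3$, order $A$ cyclically. The function $\sum_{i\in A}\tau_i\tau_{i+1}-2\tau_A$ is increasing. Hence $2\operatorname{Cov}(f,\tau_A)\le\sum_i\operatorname{Cov}(f,\tau_i\tau_{i+1})$, and the two-site case completes the proof. ∎

### B. Comparison with the pair model

For a finite set $\Lambda$ and $a\in\mathbb R^\Lambda$, let

$$\nu_{\Lambda,a}(\tau)\propto\exp\Big(\sum_ia_i\tau_i+z\sum_{B\subset\Lambda}w_B\tau_B\Big).$$

Let $M_o(h)$ be the magnetisation at site $o$ of the Ising model on $\Lambda$ with free boundary, fields $h_i\ge0$ and couplings $J'_{ij}=(1-\kappa\theta)zv_{ij}/4$.

The gain in Lemma 5 becomes small when colloids are rare, but then there is a different gain because the sites are far from half filling. We therefore use two classes of fields, each with its own constants $\lambda$ and $c_B$.

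- **Class I:** $a_i\le1+z\sum_{B\ni i,\,B\not\subset\Lambda}w_B$ for all $i$. Set $\lambda=1$, with $c_B=1$ for $|B|=2$ and $c_B=1-\kappa$ for $|B|\ge3$.
- **Class II:** $a_i\ge1$ for all $i$. Set $\lambda=1-\kappa$ and $c_B=1$.

The conditional odds of a vacancy are at most $\mathrm e^{1+S}$ in class I and at least $\mathrm e$ in class II. In both classes,

$$\lambda z\sum_{B\ni i,j}c_Bw_B\le4J'_{ij}.\tag{15}$$

**Proposition 6.** *If $a$ and $b$ are in the same class and $0\le\lambda(a_i-b_i)\le4h_i$ for all $i$, then for every $o\in\Lambda$,*

$$\nu_{\Lambda,a}(\tau_o)-\nu_{\Lambda,b}(\tau_o)\le M_o(h).$$

The induction and the use of mixtures below follow Ref. [13]. The use of FKG to dominate a nonlinear perturbation by a linear one appears in Ref. [21]. To retain the strict gain, we choose the mixtures so that the fields never leave their class.

*Proof.* We induct on $|\Lambda|$, and then on the number of sites with $a_i>b_i$. The case $a=b$ is immediate. Otherwise choose $p$ with $a_p>b_p$, and omit $\Lambda$ from the notation.

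For $\alpha\in[b_p,a_p]$, let $\tilde a$ and $\tilde b$ be $a$ and $b$ with their entries at $p$ replaced by $\alpha$. They remain in the same class. Put $x=\nu_{\tilde a}(\tau_p=1)$ and $y=\nu_{\tilde b}(\tau_p=0)$. By continuity we can choose $\alpha$ so that

$$t:=(\mathrm e^{a_p-\alpha}-1)x=(\mathrm e^{\alpha-b_p}-1)y.$$

Then

$$\nu_a=\frac{\nu_{\tilde a}+t\,\nu_a(\cdot\mid\tau_p=1)}{1+t},\qquad \nu_b=\frac{\nu_{\tilde b}+t\,\nu_b(\cdot\mid\tau_p=0)}{1+t}.\tag{16}$$

For the Ising model, let $\tilde M_o$ be the magnetisation with $h_p$ set to zero, and let $M_o^+\ge\tilde M_o$ be the magnetisation given $\sigma_p=1$. In the same way,

$$M_o(h)=\frac{\tilde M_o+t^*M_o^+}{1+t^*},\qquad t^*=(\mathrm e^{2h_p}-1)\frac{1+\tilde M_p}2.\tag{17}$$

We compare the three ingredients of (16) and (17).

*The unconditioned terms.* By induction, $\nu_{\tilde a}(\tau_o)-\nu_{\tilde b}(\tau_o)\le\tilde M_o$ for all $o$. Taking $o=p$ gives $x+y\le1+\tilde M_p$.

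*The weights.* The definition of $t$ gives

$$a_p-b_p=\int_0^t\Big(\frac1{x+r}+\frac1{y+r}\Big)\mathrm dr\ge\frac1\lambda\int_0^t\frac{4\,\mathrm dr}{x+y+2r}=\frac2\lambda\log\Big(1+\frac{2t}{x+y}\Big).$$

In class I this is the inequality between harmonic and arithmetic means. In class II, the ratio $(x+r)/(y+r)$ is monotone in $r$. Its endpoint values are $x/y$ and $\nu_a(\tau_p=1)/\nu_b(\tau_p=0)$, both at least $\mathrm e$. The inequality between the means therefore gains a factor of at least $\cosh^2(1/2)>1.27$, while $1/\lambda<1.16$. In either class we obtain

$$t\le(\mathrm e^{2h_p}-1)\frac{x+y}2\le t^*.$$

*The conditioned terms.* We claim that

$$\nu_a(\tau_o\mid\tau_p=1)-\nu_b(\tau_o\mid\tau_p=0)\le M_o^+.\tag{18}$$

For $o=p$ both sides equal 1. Otherwise let $\Lambda'=\Lambda\setminus p$. The second conditioned measure is $\nu_{\Lambda',b}$. The first is $\nu_{\Lambda',a}$ with the extra terms $zw_B\tau_{B\setminus p}$ in its exponent, for $p\in B\subset\Lambda$. Replace each product $\tau_{B\setminus p}$ by

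$$(1-r)\tau_{B\setminus p}+r\,c_B\sum_{i\in B\setminus p}\tau_i,\qquad 0\le r\le1.$$

All these measures are log-supermodular, and in class I their odds remain at most $\mathrm e^{1+S}$. Differentiating in $r$ and applying Lemma 5 shows that the mean of $\tau_o$ is non-decreasing. In class II we need the lemma only with its prefactor replaced by 1.

At $r=1$ the measure is $\nu_{\Lambda',a'}$, where

$$a_i'=a_i+z\sum_{\{i,p\}\subset B\subset\Lambda}c_Bw_B.$$

Both $a'$ and $b$ belong to the original class on $\Lambda'$. By (15), $\lambda(a_i'-b_i)\le4(h_i+J'_{ip})$. The induction hypothesis on $\Lambda'$ now gives (18).

By (16), the difference to be bounded is at most $(\tilde M_o+tM_o^+)/(1+t)$. This is non-decreasing in $t$, so it is at most (17). ∎

### C. Infinite volume

Take $b_i=g$ and $a_i=g+z\sum_{B\ni i,\,B\not\subset\Lambda}w_B$. Both are in class I if $g<1$, and in class II if $g\ge1$. The measure $\nu_{\Lambda,b}$ is the FG model with occupied boundary. By FKG, $\nu_{\Lambda,a}$ dominates the FG model with vacant boundary.

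The fields $h=(a-b)/4$ are supported within a bounded distance of the boundary. As $\Lambda$ grows, $\limsup M_o(h)$ is therefore at most the spontaneous magnetisation for the couplings $J'$. Proposition 6 gives $\Delta_{\rm f}(\eta)\le\Delta_{\rm c}(\eta')$.

For (5), take instead $a$ equal to $b$ except at $j$, where $a_j=g+4h_j$. Differentiate the proposition at $h=0$ and let $\Lambda$ grow.

Finally, if $\eta<[1+\kappa(2\eta_{\rm c}^*)\theta]\eta_{\rm c}^*$, then $\kappa(\eta)\ge\kappa(2\eta_{\rm c}^*)$ and so $\eta'<\eta_{\rm c}^*$. This proves Theorem 2. ∎

## VI. Conclusion

For AO colloids on the fcc lattice, the pair model underestimates the demixing threshold whenever it is inexact. The error vanishes at least as a power of $q-q_0$, and every point of the coexistence curve persists under sufficiently weak many-body depletion forces. These statements concern the infinite system, so they do not depend on the overlap between CG and FG distributions that limits reweighting.

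The exponents in (6) do not match. When $w_4=0$, the bond coefficient in (8) is $v(1-\theta/2)/4$. If the terms that are odd in the spins do not move the threshold at first order, the relative shift is $\theta/2+o(\theta)$. We expect this, but have not proved it. Nor have we proved that the density jump vanishes continuously at $\eta_{\rm f}^*$.

For continuous colloid positions, both questions remain open. Theorem 3 shows that a proof of the direction observed in Ref. [7] must use more than the repulsive sign of the many-body correction.

## Appendix A: Overlap geometry

Let $R=(1+q)/2$. Every bond belongs to a triangle of touching spheres, with circumradius $R_0=1/\sqrt3$. Hence $u_{ij}>0$ on bonds when $q>q_0$.

If a more distant pair has $v_{ij}>0$, then $R>1/\sqrt2$, which is the covering radius of the lattice. The midpoint of the pair is within $1/\sqrt2$ of a third site (for second neighbours it is an octahedral hole). Thus $u_{ij}>0$ again, and $\theta>0$.

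Now let $q\le q_1$. The midpoint of a bond is at distance at least $\sqrt3/2>R$ from all other sites. Hence $w_2$ is bounded below on $[q_0,q_1]$, and $\theta$ is bounded away from 1.

The triple overlap is $v_3=w_3+w_4$, so $2v_3\le u\le4v_3$. At height $y$ above the triangle, its cross-section is the intersection of three discs of radius $r=\sqrt{R^2-y^2}$. This is empty for $r\le R_0$. For $r>R_0$ it contains a disc of radius $r-R_0$ and lies in an equilateral triangle with that inradius. Its area is therefore comparable to $(r-R_0)^2$, and integrating over $y$ gives (3).

## Appendix B: The infrared bound

We prove Lemma 4 by the transfer-operator method of Ref. [11]. The fcc lattice has six families of mirrors that bisect bonds. We treat one family at a time, on a torus adapted to it, and then iterate at the level of the pressure.

Up to a constant and a uniform field, the bond terms in (1) are $-\frac12J_0(\sigma_i-\sigma_j)^2$. For a periodic function $\phi_{ij}=-\phi_{ji}$ on bonds, replace them by $-\frac12J_0(\sigma_i-\sigma_j-\phi_{ij})^2$. Let $Z(\phi)$ and $P(\phi)$ be the resulting partition function and pressure. Let $\|\phi\|^2$ be the sum of $\phi_{ij}^2$ over bonds, per site. We first show that

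$$P(\phi)\le P(0).\tag{B1}$$

### 1. One family of mirrors

Label the sites by integer vectors with even coordinate sum. Fix a bond direction, say $e=(1,1,0)$. The layers $\Pi_n=\{i:i\cdot e=n\}$ are mirror planes, with reflections $\mathcal R_ni=i-(i\cdot e-n)e$. We use the torus with periods $Ne$, $N(1,-1,0)$ and $N(0,0,2)$, where $N$ is chosen so that these are periods of $\phi$. It has $2N$ layers.

A bond with ends strictly on opposite sides of $\Pi_n$ is parallel to $e$ and has the form $\{i,\mathcal R_ni\}$. Its weight is

$$\mathbb E\big[\mathrm e^{-\mathrm i\xi\phi_{ij}}\,\mathrm e^{\mathrm i\xi\sigma_i}\,\mathrm e^{-\mathrm i\xi\sigma_j}\big],\qquad j=\mathcal R_ni,$$

where $\xi$ is a centred Gaussian of variance $J_0$.

A triangle or tetrahedron $B$ with sites on both sides of $\Pi_n$ consists of one such bond together with sites in $\Pi_n$. Its weight is

$$1+(\mathrm e^{zw_B}-1)\,\tau_{B^-}\tau_{\mathcal R_nB^-},$$

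where $B^-$ is the part of $B$ in $\Pi_{n-1}\cup\Pi_n$.

Let $\Sigma_n$ denote the configuration on $\Pi_n$, and identify the layers $n\pm1$ through $\mathcal R_n$. The product of all weights that cross $\Pi_n$ then has the form

$$\int\mathrm d\varrho_n(\xi_n)\,\omega_n(\xi_n)\,F_n(\xi_n;\Sigma_n,\Sigma_{n-1})\,\overline{F_n(\xi_n;\Sigma_n,\Sigma_{n+1})}.$$

Here $\xi_n$ collects the Gaussian variables and one binary choice for each crossing triangle or tetrahedron. The measure $\varrho_n$ is positive and finite, $|\omega_n|=1$, and only $\omega_n$ depends on $\phi$.

Let $V_n(\Sigma_n,\Sigma_{n+1})$ be the weight of the terms contained in $\Pi_n\cup\Pi_{n+1}$, with terms inside a single layer taken at half strength. Define a finite-rank operator between the $L^2$ spaces of $(\Sigma_{n+1},\xi_{n+1})$ and $(\Sigma_n,\xi_n)$ by the kernel

$$T_n=\overline{F_n(\xi_n;\Sigma_n,\Sigma_{n+1})}\;V_n(\Sigma_n,\Sigma_{n+1})\;F_{n+1}(\xi_{n+1};\Sigma_{n+1},\Sigma_n).$$

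Then $Z(\phi)=\operatorname{tr}\prod_n\omega_nT_n$. Multiplication by $\omega_n$ is unitary, so Hölder's inequality for traces gives

$$Z(\phi)\le\prod_{n=1}^{2N}\big[\operatorname{tr}(T_nT_n^*)^N\big]^{1/(2N)}=\prod_{n=1}^{2N}Z(\phi^{(n)})^{1/(2N)}.$$

The periodic function $\phi^{(n)}$ equals $\phi$ on bonds inside $\Pi_n\cup\Pi_{n+1}$, is invariant under all the reflections in this family, and vanishes on bonds parallel to $e$. There are finitely many such functions up to translation. Letting $N\to\infty$ and counting bonds gives

$$P(\phi)\le\operatorname{avg}_nP(\phi^{(n)}),\qquad \operatorname{avg}_n\|\phi^{(n)}\|^2=\|\phi\|^2-\|\phi_e\|^2,\tag{B2}$$

where $\phi_e$ is the part of $\phi$ on bonds parallel to $e$.

### 2. Iteration

Let $\Gamma\ge0$ be the smallest constant such that $P(\phi)-P(0)\le\Gamma\|\phi\|$ for all periodic $\phi$. It is finite, because each bond term increases by at most $2J_0|\phi_{ij}|$.

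Given $\phi$, choose the direction $e$ so that $\|\phi_e\|^2\ge\|\phi\|^2/6$. By (B2) and the Cauchy-Schwarz inequality,

$$P(\phi)-P(0)\le\Gamma\sqrt{5/6}\,\|\phi\|.$$

Hence $\Gamma=0$, which is (B1).

### 3. Correlations

Now let $\phi$ have finite support, and put

$$X=J_0\sum\phi_{ij}(\sigma_i-\sigma_j)-\tfrac12J_0\sum\phi_{ij}^2,$$

with sums over bonds. Repeat $\phi$ with a large period $L$. Surround the copies by boxes that grow with $L$ and do not interact with each other.

Given the spins outside the boxes, the copies of $\mathrm e^X$ are independent. Since the Gibbs state is unique, each has conditional mean $\langle\mathrm e^X\rangle+o(1)$ as $L\to\infty$, uniformly in those spins. Thus (B1) implies $\langle\mathrm e^X\rangle\le1$.

Take $\phi_{ij}=f_i-f_j$ with $f$ finitely supported, and expand to second order in $f$. If $\hat G$ is the spectral measure of the covariance, we obtain

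$$\int\varepsilon^2|\hat f|^2\,\mathrm d\hat G\le\frac1{J_0}\int\varepsilon|\hat f|^2\,\mathrm dk.$$

This extends to complex $f$ by taking real and imaginary parts. Trigonometric polynomials are dense in the continuous functions, so $\mathrm d\hat G\le\mathrm dk/(J_0\varepsilon)$ away from $k=0$. Ergodicity excludes an atom at $k=0$. ∎

## Appendix C: Proof of Theorem 3

Let $v(r)$ be the overlap volume of two exclusion balls at distance $r$. Choose $a\in(1,1+q)$ with $v(a)=\frac23v(1)$. Take a planar honeycomb with bond length $a$ and unit normal $\mathbf n$, and fix a unit vector $\mathbf b$ parallel to one of its bonds. To each honeycomb site $\mathbf x$, attach the three sites

$$\mathbf x\pm0.9\,\mathbf n,\qquad \mathbf x\pm1.9\,\mathbf n,\qquad \mathbf x\pm1.4\,\mathbf n+\tfrac{\sqrt3}2\,\mathbf b,$$

using opposite signs on the two sublattices. Repeat the whole layer with spacing 6 along $\mathbf n$.

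The attached sites form a unit equilateral triangle, and the first of them cannot be occupied together with $\mathbf x$. Apart from these pairs and the honeycomb bonds, all distances exceed $7/6\ge1+q$. Indeed, the smallest bound arises for neighbouring triangles on the same side, whose squared distance is at least

$$3a^2-\tfrac{3\sqrt3}2a+1\ge4-\tfrac{3\sqrt3}2>\tfrac{49}{36}.$$

The only many-body term is therefore the triple overlap $v_3>0$ within each triangle.

Let $\zeta$ be the colloid activity, including the one-body term. Put $\epsilon=zv(1)$, $x=\zeta\mathrm e^{\epsilon}$ and $y=\mathrm e^{-\epsilon}$. Let $\chi=1$ in the CG model and $\chi=\mathrm e^{-zv_3}$ in the FG model. When its honeycomb site is vacant or occupied, respectively, a triangle has partition function

$$Z_0=1+3xy+3x^2y+\chi x^3,\qquad Z_1=1+2xy+x^2y.$$

Summing over the triangles leaves a honeycomb lattice gas with activity $\zeta Z_1/Z_0$ and bond attraction $2\epsilon/3$. With occupied sites as plus spins, this is an Ising model with coupling $\epsilon/6$ and field $h$ given by

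$$\mathrm e^{2h}=xZ_1/Z_0.$$

In the CG model,

$$Z_0-xZ_1=(1-y)(1-x+x^3)+y(1+x)^2>0$$

for all $x>0$. The field is always negative, so the Gibbs state is unique [17].

In the FG model, both $y$ and $\chi$ tend to zero as $\eta\to\infty$. Hence $\mathrm e^{2h}\to x$ on $[\frac12,2]$, together with its derivative in $x$. For large $\eta$, the field crosses zero with non-zero slope while the coupling exceeds the honeycomb critical value. The pressure then has a kink as a function of $\log\zeta$, so the colloid density jumps. ∎
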